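\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OSSI}{\mathrm{OSSI}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Deterministic Communication Complexity of Social Surplus for Every Supermodular Utility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A website knows the types of $n$ slots, $n$ bidders jointly know their own types, and a public function $u$ gives the value of each match. For every supermodular $u$ on finitely many types and every $n$, we determine, up to a universal constant factor, the deterministic communication needed to compare the optimal social surplus with a threshold held by the website. For every fixed integer-valued $u$, supermodular or not, we show that it is $\kappa\log_2 n+O_u(\log\log n)$ bits as $n\to\infty$, where $\kappa$ is the tropical rank of $u$ or one less, according to an explicit criterion.
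\end{abstract}

\textbf{Keywords:} communication complexity, sponsored search auctions, assignment games, supermodularity, fooling sets, tropical rank

\textbf{2012 ACM Classification:} Theory of computation $\rightarrow$ Communication complexity; Theory of computation $\rightarrow$ Computational pricing and auctions

\section{Introduction}

A sponsored search auction matches $n$ advertisers to $n$ slots on a website. In the model of \citet{EOS07}, an advertiser who values a click at $s$ gets utility $rs$ from a slot with click-through rate $r$. \citet{Evren23} asked how many bits the website and the bidders must exchange to decide whether the optimal social surplus reaches a threshold, if the bidders are truthful and may pool their information for free. For $m$-bit rates and values, he showed that the answer is within $2m\log_2 n$ of
\begin{equation}\label{eq:evren}
\log_2\binom{2^m+n-1}{n},
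\end{equation}
the cost of reporting the multiset of bids. He remarked that the result extends to utilities that are concave in the number of clicks, and suggested generalizing it to the assignment game of \citet{SS71}.

We determine how far the result extends when the product $rs$ is replaced by a publicly known function $u(r,s)$ of a slot type and a bidder type. Our main subject is the class of supermodular $u$. These are exactly the utilities for which the rearrangement inequality holds, so that it is always optimal to match the two sides in sorted order. They all have the same optimal allocation, but the cost of evaluating that allocation varies widely.

\begin{theorem}[Informal, see Theorem \ref{thm:main}]
For every supermodular $u$ and all $m$ and $n$, the deterministic communication complexity of comparing the optimal surplus with a threshold is $\Theta(\log Z+\log V)$, with universal constants. Here $Z$ counts chains among certain points where $u$ has strict complementarity, and $V$ is the largest number of values that the surplus takes for a fixed list of slots.
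\end{theorem}

The term $\log V$ is the cost of writing down the surplus, and it is $O(m+\log n)$ if $u$ has $O(m)$-bit integer values. The term $\log Z$ depends only on where complementarity is strict, and not on its strength. For $u(r,s)=rs$ it equals \eqref{eq:evren}. Without supermodularity, we determine the complexity in large markets, including the leading constant.

\begin{theorem}[Informal, see Theorem \ref{thm:large}]
For every fixed integer-valued $u$, the deterministic complexity is given, up to an additive $O_u(\log\log n)$, by \eqref{eq:evren} with $2^m-1$ replaced by an explicit integer $\kappa(u)$. This integer is the tropical rank of $u$ or one less.
\end{theorem}

Three consequences follow. First, concavity does not decide the question. There are increasing, strictly concave, supermodular utilities for which reporting all bids is optimal, and others for which $\Theta(m+\log n)$ bits suffice, although every one-way protocol must still report all bids. Second, the direct generalization of Evren's fooling set can fall short by a factor of order $m$, and we need a second family of fooling sets, made of no-instances. Third, for supermodular $u$ the fooling set method is tight up to a constant factor. Deterministic communication for these problems is therefore linear in the logarithm of the rank of the communication matrix. As a by-product, the complexity of Evren's original problem is exactly the ceiling of \eqref{eq:evren}.

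\subsection{Related Literature}

The closest work is \citet{Evren23}, from which we take the problem and the binomial count behind our first fooling set. \citet{NS06} and \citet{Segal07} relate the communication needed to find an efficient allocation to supporting prices, and \citet{GNOR19} prove lower bounds for stable matching when each side of the market acts as one party. \citet{GMRSW25} study the estimation of the expectation of a public function of two privately distributed arguments. Their arguments are independent and their answers approximate, whereas our arguments are optimally matched and our answers exact. We know of no earlier classification of the exact problem by its utility function.

Several of our tools have precedents. The representation of a supermodular matrix by its mixed differences is standard; see \citet{BKR96}. The points that we call corners are the corners of the shadow lines of \citet{Viennot77}, and they also appear in the longest common subsequence algorithms of \citet{Hirschberg77}. \citet{LS85} show that an ideal of a poset can be identified with a number of membership queries logarithmic in the number of ideals. Our protocol also searches among ideals, but each membership query would compare two $\log n$-bit numbers. We amortize this cost using the idea behind the logarithmic protocol for the median \citep[see][]{KN97}, in which each exchange advances one of two binary searches.

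Tropical rank is studied by \citet{DSS05}, and the count of components in Lemma \ref{lem:forms} is the argument of their Theorem 4.2. Our protocol for large markets adapts the scaling algorithms for minimum cost flow of \citet{Tardos85} and \citet{Orlin93}. In particular, Lemma \ref{lem:abundant} is a version of the principle that an arc with large flow in an approximate instance is tight in the true one.

Section \ref{sec:model} describes the model and defines the quantities in our bounds. Section \ref{sec:results} states and proves the theorems and gives examples. Section \ref{sec:discussion} discusses what remains open.

\section{The Model and Preliminaries}\label{sec:model}

\subsection{Communication Complexity}

We work in the deterministic two-party model of \citet{Yao79}. Logarithms are in base $2$. Following \citet{Evren23}, we let a protocol stop as soon as one party, specified by the transcript, knows the answer. Announcing it would cost one more bit. We write $C(\chi)$ for the least worst-case cost of a protocol for a Boolean function $\chi$. The inputs that produce a given transcript form a rectangle, that is, a product set.

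\begin{definition}
A \emph{fooling set} for $\chi$ is a set of inputs on which $\chi$ has a common value $v$, such that any two distinct members $(x,y)$ and $(x',y')$ satisfy $\chi(x,y')\ne v$ or $\chi(x',y)\ne v$.
\end{definition}

On the rectangle of a complete transcript, $\chi$ depends on only one party's input. Such a rectangle contains at most one member of a fooling set, which gives the usual bound.

\begin{lemma}\label{lem:fool}
If $\chi$ has a fooling set of size $k$, then $C(\chi)\ge\log k$.
\end{lemma}

\subsection{Sponsored Search Auctions and Our Model}

Let $m,n\ge1$, $M=2^m$ and $X=\{0,\dots,M-1\}$. A \textbf{utility} is a publicly known function $u:X\times X\to\RR$. We regard it as a matrix whose rows are slot types and whose columns are bidder types. The website holds slot types $a_1\le\dots\le a_n$ in $X$, and the bidders jointly hold types $b_1\le\dots\le b_n$ in $X$. We ignore incentives. The optimal social surplus is
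\[
F(a,b)=\max_{\sigma}\sum_{i=1}^n u(a_i,b_{\sigma(i)}),
\]
where $\sigma$ ranges over permutations. In the \textbf{Optimal Social Surplus Inequality Problem} $\OSSI_u$, the website also holds a real number $c$, and the parties must decide whether $F(a,b)\ge c$. The problem of \citet{Evren23} is the case $u(r,s)=rs$. We write
\[
N(k)=\binom{n+k}{n},\qquad V=\max_a\bigl|\{F(a,b): b\}\bigr|.
\]
Thus $N(k)$ counts multisets of size $n$ from $k+1$ symbols, and the bidders have $N(M-1)$ possible inputs. If $u$ is integer-valued, then $V\le 1+n(\max u-\min u)$.

\subsection{Two Measures of Complementarity}\label{sec:measures}

For $1\le r,s<M$, let
\[
w(r,s)=u(r,s)-u(r-1,s)-u(r,s-1)+u(r-1,s-1).
\]
The utility is \textbf{supermodular} if $w\ge0$. For $r\le r'$ and $s\le s'$, telescoping gives
\begin{equation}\label{eq:swap}
u(r,s)+u(r',s')-u(r,s')-u(r',s)=\sum_{p\in(r,r']\times(s,s']}w(p).
\end{equation}
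For supermodular $u$, undoing an inversion therefore never lowers the surplus, and we have the rearrangement inequality \citep{Lorentz53}:
\begin{equation}\label{eq:sorted}
F(a,b)=\sum_{i=1}^n u(a_i,b_i).
\end{equation}

For points of $X\times X$, write $p\le q$ for the coordinatewise order, and $p\prec q$ if $p$ is strictly smaller in both coordinates. A \emph{chain} is a set totally ordered by $\prec$.

\begin{definition}
Let $u$ be supermodular and let $S=\{p:w(p)>0\}$. The \emph{height} $h(q)$ of $q\in X\times X$ is the largest size of a chain in $\{p\in S:p\le q\}$. Put $L=h(M-1,M-1)$. For $1\le j\le L$, a \emph{corner of level $j$} is a $\le$-minimal element of $\{q:h(q)\ge j\}$. Let $\gamma_k$ be the number of chains of $k$ corners, with $\gamma_0=1$, and define
\[
Z=\sum_{k=0}^n\binom nk\gamma_k .
\]
\end{definition}

The height is non-decreasing, and
\begin{equation}\label{eq:strict}
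q\prec p,\ p\in S\quad\Longrightarrow\quad h(q)<h(p).
\end{equation}
By minimality, a corner $(r,s)$ of level $j$ is the top of a chain in $S$, so it belongs to $S$. Deleting the top of a chain shows that $h(r,s)\le h(r-1,s-1)+1$. Together with minimality, this gives
\begin{equation}\label{eq:corner}
h(r,s)=j,\qquad h(r,s-1)=h(r-1,s-1)=j-1.
\end{equation}
Distinct corners of one level are incomparable under $\le$, so in order of increasing row they have strictly decreasing columns. By \eqref{eq:strict}, levels strictly increase along a chain of corners. By \eqref{eq:corner}, each corner of level $j\ge2$ lies strictly above a corner of level $j-1$. Hence there is a chain of $L$ corners, so $\gamma_k\ge\binom Lk$, and Vandermonde's identity gives
\begin{equation}\label{eq:ZN}
Z\ge\sum_k\binom nk\binom Lk=N(L).
\end{equation}
For $u(r,s)=rs$ we have $h(r,s)=\min(r,s)$, the corners are the points $(j,j)$, and $Z=N(M-1)$.

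The second measure applies to every utility.

\begin{definition}
A list of pairs $(r_1,s_1),\dots,(r_k,s_k)$ is a \emph{rigid matching} if $\sum_i u(r_i,s_i)>\sum_i u(r_i,s_{\sigma(i)})$ for every permutation $\sigma$ other than the identity. The largest size $\rho$ of a rigid matching is the (max-plus) \emph{tropical rank} of $u$. A \emph{fork} consists of two rigid matchings of size $\rho$ of the form
\[
(r_1,s_0),(r_2,s_2),\dots,(r_\rho,s_\rho)\qquad\text{and}\qquad(r_1,s_1),(r_2,s_2),\dots,(r_\rho,s_\rho)
\]
with $u(r_1,s_0)\ne u(r_1,s_1)$. Put $\kappa=\rho$ if $u$ has a fork, and $\kappa=\rho-1$ otherwise.
\end{definition}

The rows of a rigid matching are necessarily distinct, and so are its columns.

\section{Main Results and Their Proofs}\label{sec:results}

\begin{theorem}[Supermodular utilities]\label{thm:main}
For all $m,n\ge1$ and every supermodular $u$,
\[
\max\Bigl\{\log N(L),\ \tfrac12\log Z,\ \log V\Bigr\}\le C(\OSSI_u)\le 44\log Z+\lceil\log V\rceil .
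\]
Each of the three lower bounds is witnessed by a fooling set.
\end{theorem}

\begin{theorem}[Large markets]\label{thm:large}
For every $m$ and every integer-valued $u$, there is a constant $c_u$ such that for all $n\ge4$,
\[
\log\binom{n+\kappa}{n}\le C(\OSSI_u)\le\log\binom{n+\kappa}{n}+c_u\log\log n .
\]
The lower bound holds for every real-valued $u$ and every $n\ge1$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $u$ be supermodular.
\begin{enumerate}
\item If $L=M-1$, as for $u(r,s)=rs$, then $C(\OSSI_u)=\bigl\lceil\log\binom{2^m+n-1}{n}\bigr\rceil$.
\item If $\Phi$ is the largest size of a fooling set for $\OSSI_u$, and $R$ is the real rank of its communication matrix, then $C(\OSSI_u)\le89\log\Phi+1\le178\log(R+1)+1$.
\end{enumerate}
\end{corollary}

We first construct the fooling sets for both theorems. We then introduce the \textbf{Profile Problem}, which asks for the heights of the matched pairs, and solve it with $O(\log Z)$ bits. Reducing $\OSSI_u$ to it completes the proof of Theorem \ref{thm:main}. The last two subsections give the protocol for large markets and the examples.

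\subsection{Two Families of Fooling Sets}

\begin{lemma}\label{lem:threshold}
Let $\mathcal F$ be a set of pairs $(a,b)$ such that any two distinct members $(a,b)$ and $(a',b')$ satisfy
\begin{equation}\label{eq:cross}
F(a,b')<F(a,b)\quad\text{or}\quad F(a',b)<F(a',b').
\end{equation}
Then $\OSSI_u$ has a fooling set of size $|\mathcal F|$. The same conclusion holds if any two distinct members satisfy \eqref{eq:cross} with both inequalities reversed.
\end{lemma}

\begin{proof}
In the first case, give $(a,b)$ the threshold $c=F(a,b)$. All members become yes-instances, and \eqref{eq:cross} says that one of the two crossed inputs is a no-instance. In the second case, use $c=F(a,b)+\eta$, where $\eta>0$ is at most the least gap between two values of $F$. All members become no-instances, and one of the two crossed inputs is a yes-instance.
\end{proof}

The first family generalizes the one of \citet{Evren23}.

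\begin{lemma}\label{lem:rigid}
For every real-valued $u$, the problem $\OSSI_u$ has a fooling set of size $N(\kappa)$.
\end{lemma}

\begin{proof}
If $u$ has a fork, take one, and put $r_0=r_1$ and $J=\{0,\dots,\rho\}$. Otherwise take a rigid matching of size $\rho$ and put $J=\{1,\dots,\rho\}$. In both cases $|J|=\kappa+1$, and the columns $s_j$, $j\in J$, are distinct. For a multiset $z$ of elements of $J$, let $a^z$ and $b^z$ be the corresponding multisets of rows $r_j$ and columns $s_j$. Let $\omega(z)=\sum_{j\in z}u(r_j,s_j)$, counted with multiplicity.

We claim that every perfect matching between $a^z$ and $b^z$ has weight at most $\omega(z)$, with equality only if every copy of each $s_j$ is matched to a copy of $r_j$. For each matched pair $(r,s_j)$, draw an arc from $r$ to $r_j$. The resulting multigraph on $\{r_1,\dots,r_\rho\}$ has equal in-degree and out-degree at every vertex, so it splits into loops and simple cycles. A simple cycle enters $r_1$ at most once, so its columns lie in a single one of the chosen rigid matchings. Unless it is a loop, rigidity says that its weight is strictly less than the sum of $u(r_j,s_j)$ over its columns. Summing over the cycles proves the claim.

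Now consider the $N(\kappa)$ multisets $z$ of size $n$. By the claim, $F(a^z,b^z)=\omega(z)$. Let $z\ne z'$. If $a^z\ne a^{z'}$, apply the claim to the multiset sum of $z$ and $z'$, and to the union of optimal matchings for $(a^z,b^{z'})$ and $(a^{z'},b^z)$. Equality would force $a^z=a^{z'}$, so
\[
F(a^z,b^{z'})+F(a^{z'},b^z)<\omega(z)+\omega(z'),
\]
which implies \eqref{eq:cross}. If $a^z=a^{z'}$, then $z$ and $z'$ differ only in how they divide a common total between the indices $0$ and $1$ of a fork. Then $F(a^z,b^{z'})=\omega(z')\ne\omega(z)=F(a^{z'},b^z)$, and \eqref{eq:cross} holds again. Lemma \ref{lem:threshold} finishes the proof.
\end{proof}

From here until Section \ref{sec:large}, $u$ is supermodular. The next lemma says that on the points of any one height, $u$ is a sum of a function of the row and a function of the column.

\begin{lemma}\label{lem:envelope}
For each $0\le j\le L$ there are functions $f_j,g_j:X\to\RR$ such that $E_j(r,s)=u(r,s)-f_j(r)-g_j(s)$ is nonnegative everywhere, zero where $h=j$, and positive where $h>j$. Moreover, $\rho=L+1$.
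\end{lemma}

\begin{proof}
By \eqref{eq:swap},
\[
u(r,s)=u(r,0)+u(0,s)-u(0,0)+\sum_{(r',s')\in S}w(r',s')\,\mathbf 1[r'\le r]\,\mathbf 1[s'\le s].
\]
In each term with $h(r',s')\le j$, substitute
\[
\mathbf 1[r'\le r]\,\mathbf 1[s'\le s]=\mathbf 1[r'\le r]+\mathbf 1[s'\le s]-1+\mathbf 1[r'>r]\,\mathbf 1[s'>s].
\]
Collect the constants and the one-variable terms into $f_j$ and $g_j$. What remains is
\[
E_j(q)=\sum_{\substack{p\in S,\ p\le q\\ h(p)>j}}w(p)+\sum_{\substack{p\in S,\ q\prec p\\ h(p)\le j}}w(p)\ \ge 0 .
\]
If $h(q)=j$, the first sum is empty by monotonicity and the second by \eqref{eq:strict}. If $h(q)>j$, the first sum includes a corner of level $j+1$.

If two pairs $(r,s)$ and $(r',s')$ of a matching have the same height $j$, exchanging their columns changes the weight by $E_j(r,s')+E_j(r',s)\ge0$. So the pairs of a rigid matching have distinct heights, and $\rho\le L+1$. Conversely, take a chain $p_1\prec\dots\prec p_L$ in $S$, put $p_0=(0,0)$, and write $p_i=(r_i,s_i)$. Sort any nonidentity permutation by swapping inverted pairs. By \eqref{eq:swap}, no swap lowers the weight. The last swap raises it, because its box has the form $(r_i,r_{i'}]\times(s_i,s_{i'}]$ with $i<i'$, and so contains $p_{i'}$. Thus $p_0,\dots,p_L$ is rigid.
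\end{proof}

The second family consists of no-instances placed just beside the corners.

\begin{lemma}\label{lem:chains}
Let $k\le n$ and $1\le\ell_1<\dots<\ell_k\le L$. Then $\OSSI_u$ has a fooling set whose size is the number of chains $p_1\prec\dots\prec p_k$ in which each $p_i$ is a corner of level $\ell_i$.
\end{lemma}

\begin{proof}
To such a chain, with $p_i=(r_i,s_i)$, assign the sorted inputs
\[
a=(0,\dots,0,r_1,\dots,r_k),\qquad b=(0,\dots,0,s_1-1,\dots,s_k-1).
\]
By \eqref{eq:corner}, $E_{\ell_i-1}(r_i,s_i-1)=0$. Let $(a',b')$ come from a different chain, with points $p_i'=(r_i',s_i')$. By \eqref{eq:sorted} and cancellation of the one-variable terms,
\begin{multline*}
F(a,b')+F(a',b)-F(a,b)-F(a',b')\\
=\sum_{i=1}^k\Bigl(E_{\ell_i-1}(r_i,s_i'-1)+E_{\ell_i-1}(r_i',s_i-1)\Bigr).
\end{multline*}
Every term is nonnegative. Choose $i$ with $p_i\ne p_i'$. These corners have the same level, so their columns differ, say $s_i'>s_i$. Then $(r_i,s_i'-1)\ge p_i$ has height at least $\ell_i$, and its term is positive. The second case of Lemma \ref{lem:threshold} applies.
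\end{proof}

\subsection{The Profile Problem}

In the \textbf{Profile Problem}, the website holds $a$, the bidders hold $b$, and the transcript must determine the numbers
\[
\lambda_j=|\{i:h(a_i,b_i)\ge j\}|,\qquad 1\le j\le L.
\]
The vector $\lambda$ is non-increasing with entries in $\{0,\dots,n\}$, so it has at most $N(L)$ possible values. Since $h(a_i,b_i)$ is non-decreasing in $i$, the profile $\lambda$ determines each of these heights.

\begin{theorem}\label{thm:profile}
The Profile Problem can be solved with at most $44\log Z$ bits.
\end{theorem}

Let $A(r)=|\{i:a_i\ge r\}|$ and $B(s)=|\{i:b_i\ge s\}|$. Fix a level $j$ and list its corners $(r_1,s_1),\dots,(r_\nu,s_\nu)$ in order of increasing row. The website knows the non-increasing sequence $\alpha_t=A(r_t)$, and the bidders know the non-decreasing sequence $\beta_t=B(s_t)$. The indices $i$ with $(a_i,b_i)\ge(r_t,s_t)$ form a final segment of length $\min(\alpha_t,\beta_t)$. Hence
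\begin{equation}\label{eq:maxmin}
\lambda_j=\max_{1\le t\le\nu}\min(\alpha_t,\beta_t).
\end{equation}
Define the \emph{crossing position} $\tau_j\in\{0,\dots,\nu\}$ by the condition that $\alpha_t>\beta_t$ if and only if $t\le\tau_j$.

\begin{lemma}\label{lem:twobits}
Given $1\le\theta\le n$ and $1\le t\le\nu$, two bits of communication answer at least one of the questions ``$\lambda_j\ge\theta$?'' and ``$\tau_j\ge t$?''. If $\tau_j$ is known to both parties, two bits answer the first question.
\end{lemma}

\begin{proof}
The website says whether $\alpha_t\ge\theta$, and the bidders say whether $\beta_t\ge\theta$. If both say yes, then $\lambda_j\ge\theta$ by \eqref{eq:maxmin}. If both say no, then $\alpha_{t'}<\theta$ for $t'\ge t$ and $\beta_{t'}<\theta$ for $t'\le t$, so $\lambda_j<\theta$. If only the website says yes, then $\tau_j\ge t$. If only the bidders say yes, then $\tau_j<t$. For the last statement, \eqref{eq:maxmin} gives $\lambda_j=\max(\beta_{\tau_j},\alpha_{\tau_j+1})$, where $\beta_0=\alpha_{\nu+1}=0$, and each party compares its own term with $\theta$.
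\end{proof}

The crossing positions of different levels constrain one another, and the next lemma bounds their joint range.

\begin{lemma}\label{lem:count}
As $(a,b)$ ranges over all inputs, the vector $\tau=(\tau_1,\dots,\tau_L)$ takes at most $Z^2$ values.
\end{lemma}

\begin{proof}
The vector $\tau$ is determined by the set $I$ of corners $(r,s)$ with $A(r)>B(s)$. This inequality holds exactly when some $i$ has $a_i\ge r$ and $b_i<s$. So $I$ is the set of corners in the union of the $n$ quadrants
\[
Q_i=\{(r,s):r\le a_i,\ s>b_i\}.
\]
Say that $(r',s')$ \emph{covers} $(r,s)$ if $r\le r'$ and $s\ge s'$. This is a partial order. Let $I^*$ be the set of points of $I$ covered by no other point of $I$. Every point of $I$ is covered by a point of $I^*$. Two distinct points, neither of which covers the other, are comparable under $\prec$, so $I^*$ is a chain.

Each $Q_i$ meets this chain in an interval, and these intervals exhaust it. We can therefore cut $I^*$ into at most $n$ nonempty consecutive blocks, each contained in one $Q_i$. To a block with first point $(r,s)$ and last point $(r',s')$, assign the set of all points covered by $(r',s)$. This set lies in the same $Q_i$, and it contains every point covered by a member of the block. So $I$ is exactly the set of corners in the union of the assigned sets.

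It follows that $I$ is determined by the first points and the last points of the blocks. These are two chains of at most $n$ corners each, and there are $\sum_{k\le n}\gamma_k\le Z$ such chains.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:profile}]
The parties maintain a set $\mathcal L$ of candidates for $\lambda$ and a set $\mathcal T$ of candidates for $\tau$. Initially these contain all values that arise from some input, so $|\mathcal L|\le N(L)$ and $|\mathcal T|\le Z^2$. Whenever a question about one of the vectors is answered, they delete the candidates for that vector which contradict the answer. The true vectors are never deleted.

\emph{Searches.} A search for coordinate $j$ in a candidate set repeats the following step until that coordinate is constant on the set. Choose a median $\mu$ of the coordinate, so that at most half of the candidates lie below $\mu$ and at most half lie above it. Ask whether the true coordinate is at least $\mu$, and then whether it is at least $\mu+1$, skipping any question on which all remaining candidates agree. A completed step either halves the set or ends the search. Hence a search, finished or interrupted, that shrinks its set by a factor $\Delta$ has had at most $2\log\Delta+2$ questions answered.

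\emph{Processing one level.} To find $\lambda_j$, run the searches for coordinate $j$ in $\mathcal L$ and in $\mathcal T$ side by side. While both are unfinished, each has a pending question in the range allowed by Lemma \ref{lem:twobits}, and two bits answer one of them. If the search in $\mathcal T$ finishes first, two bits answer each remaining question about $\lambda_j$. Stop when the search in $\mathcal L$ finishes. The candidate sets carry over from one level to the next, so processing any $q$ levels, in any adaptive order, costs at most
\begin{equation}\label{eq:cost}
4\log N(L)+4\log Z^2+8q
\end{equation}
bits.

\emph{Choosing the levels.} Put $\lambda_0=n$ and $\lambda_{L+1}=0$, and start from the interval $[0,L+1]$. Given an interval $[j',j'']$ whose endpoint values are known, stop if $j''-j'=1$ or $\lambda_{j'}=\lambda_{j''}$. In either case all its values are known. Otherwise process the level $\lfloor(j'+j'')/2\rfloor$ and recurse on both halves.

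An interval at depth $d$ has length at most $\lceil(L+1)/2^d\rceil$, so it is split only if $2^d\le L$. At most $\min(2^d,n)$ intervals are split at depth $d$, because $\lambda$ drops across each of them. If $L\le n$, then $q\le L\le\log N(L)$. If $L>n$, then
\[
q\le 2n+n\bigl(1+\log(L/n)\bigr)\le4n\log(1+L/n)\le4\log N(L).
\]
So \eqref{eq:cost} is at most $36\log N(L)+8\log Z$, which is at most $44\log Z$ by \eqref{eq:ZN}.
\end{proof}

\subsection{Reduction to the Profile Problem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For the upper bound, run the protocol of Theorem \ref{thm:profile}. Its transcript defines a rectangle $\mathcal A\times\mathcal B$ of pairs $(a,b)$ on which each height $j_i=h(a_i,b_i)$ is constant. By \eqref{eq:sorted} and Lemma \ref{lem:envelope}, on this rectangle
\[
F(a,b)=\sum_i f_{j_i}(a_i)+\sum_i g_{j_i}(b_i).
\]
Fixing any $a\in\mathcal A$ shows that the second sum takes at most $V$ values on $\mathcal B$. The bidders identify their value with $\lceil\log V\rceil$ bits, after which the website knows $F(a,b)$.

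For the lower bounds, first fix an $a$ that attains $V$ and choose one $b$ for each value of $F(a,b)$. These $V$ pairs satisfy \eqref{eq:cross}. Next, Lemma \ref{lem:envelope} gives $\kappa\ge L$, so Lemma \ref{lem:rigid} gives a fooling set of size at least $N(L)$. Finally, let $Y$ be the largest number of chains of corners that share a set of at most $n$ levels. Lemma \ref{lem:chains} gives a fooling set of size $Y$. Since $\gamma_k\le\binom LkY$ for $k\le n$, we have $Z\le N(L)\,Y$. One of the last two fooling sets thus has size at least $\sqrt Z$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
The bidders can always send their input with $\lceil\log N(M-1)\rceil$ bits. Since the complexity is an integer, this matches the lower bound when $L=M-1$. For the second part, Theorem \ref{thm:main} gives $Z\le\Phi^2$ and $V\le\Phi$. By \citet{DHS96}, a fooling set in a Boolean matrix of rank $R$ has size at most $(R+1)^2$.
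\end{proof}

\subsection{Large Markets with an Arbitrary Utility}\label{sec:large}

Now let $u$ be any integer-valued utility. Let $x_r$ be the number of slots of type $r$, and $y_s$ the number of bidders of type $s$. By integrality and duality for the transportation problem, the surplus $F$ is the maximum of $\sum u(r,s)\pi_{rs}$ over nonnegative matrices $\pi$ with row sums $x$ and column sums $y$, and also
\[
F=\min_{(f,g)\in P}\ \ip fx+\ip gy,\qquad P=\{(f,g):f_r+g_s\ge u(r,s)\text{ for all }r,s\}.
\]
We call the minimizers \emph{optimal prices}. The \emph{slack} of an edge $(r,s)$ at $(f,g)$ is $f_r+g_s-u(r,s)$, and the edge is \emph{tight} if its slack is zero.

We view a set $H$ of edges as a bipartite graph on all $M$ rows and all $M$ columns. For a set $U$ of vertices, $x(U)$ is the sum of $x$ over its rows and $y(U)$ is the sum of $y$ over its columns. Let $P_H$ be the set of points of $P$ at which all edges of $H$ are tight. Call $H$ \emph{closed} if $P_H\ne\emptyset$ and $H$ contains every edge that is tight throughout $P_H$. Call $H$ \emph{safe} for the given input if $P_H$ contains all optimal prices. The empty set is closed and safe.

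For each closed $H$, averaging gives a point of $P$ whose tight edges are exactly $H$. Fix one, and denote it by $(f^H,g^H)$. If $H$ is safe, then
\begin{equation}\label{eq:finite}
F=\min_{\text{closed }H'\supseteq H}\ \ip{f^{H'}}x+\ip{g^{H'}}y .
\end{equation}
Indeed, the tight edges of any optimal price vector form a closed set $H'\supseteq H$. By complementary slackness $H'$ supports an optimal $\pi$, so every point of $P_{H'}$ is optimal.

The protocol enlarges a closed safe set while the bidders reveal more and more digits of a few linear forms. The \emph{statistics} of a closed set $H$ are the following linear forms in $y$: the form $\ip{g^H}y$, and the forms $y(T)$ for the connected components $T$ of $H$, including isolated vertices.

\begin{lemma}\label{lem:forms}
Each closed $H$ has a list $\Lambda_H$ of at most $\kappa$ of its statistics with the following property. Every statistic of every closed $H'\supseteq H$ is a linear combination of the members of $\Lambda_H$, the total $\sum_s y_s$, and the coordinates $y_s$ of the columns isolated in $H$.
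\end{lemma}

\begin{proof}
Suppose $d$ components of $H$ contain an edge, and call them proper. Choose one edge from each. These edges are tight at $(f^H,g^H)$, and edges between different components are not. So the chosen edges form a rigid matching, and $d\le\rho$.

Put in $\Lambda_H$ the forms $y(T)$ for all but one of the proper components, or none if $d=0$. These are at most $\rho-1\le\kappa$ forms. With the total and the isolated coordinates, they span $y(T)$ for every component $T$. If $g^H$ is constant on the columns of each component, then $\ip{g^H}y$ is in this span as well.

Otherwise, add $\ip{g^H}y$ to the list, which then has $d$ members. Along a path in a component where $g^H$ is not constant, there are edges $(r,s),(r,s')\in H$ with $g^H_s\ne g^H_{s'}$, and hence $u(r,s)\ne u(r,s')$. Either edge can represent its component in the rigid matching above. So if $d=\rho$, there is a fork and $\kappa=d$. If $d<\rho$, then $d\le\kappa$ in any case.

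This proves the property for $H'=H$. For a larger $H'$, each component of $H'$ is a union of components of $H$. Also, $g^{H'}-g^H$ is constant on the columns of each component of $H$, because both price vectors are tight on $H$. Thus the statistics of $H$ span those of $H'$.
\end{proof}

\begin{lemma}\label{lem:abundant}
Let $H$ be closed and safe, and suppose the website knows $y(T)$ to within $\delta$ for every component $T$ of $H$. Then it can compute a closed safe $H'\supseteq H$ such that $y_s\le4M^2\delta$ for every column $s$ isolated in $H'$.
\end{lemma}

\begin{proof}
The website picks any nonnegative vector $y'$ of sum $n$ that is consistent with its estimates, so that $|y(T)-y'(T)|\le2\delta$ for every component. It maximizes $\sum u(r,s)\pi'_{rs}$ over real matrices $\pi'$ that have row sums $x$ and column sums $y'$ and are nonnegative outside $H$. Entries in $H$ may have either sign. This program is feasible, and the feasible region of its dual is $P_H\ne\emptyset$. Let $\pi'$ and $(f',g')$ be optimal for the two programs.

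We claim that any edge $e=(r_0,s_0)\notin H$ with $\pi'_e>2M\delta$ is tight at all optimal prices $(f,g)$ of the true input. Suppose it is not. Define $D(r)=f_r-f'_r$ on rows and $D(s)=g'_s-g_s$ on columns. Then $D(r)-D(s)$ is the slack of $(r,s)$ at $(f,g)$ minus its slack at $(f',g')$. Both points lie in $P_H$, so $D$ is constant on each component of $H$. The edge $e$ is tight at $(f',g')$, so $D(r_0)>D(s_0)$. Therefore $U=\{v:D(v)\ge D(r_0)\}$ is a union of components of $H$ that contains $r_0$ but not $s_0$.

An edge from a row in $U$ to a column outside $U$ has positive slack at $(f,g)$. An optimal $\pi$ for the true input uses no such edge, so $x(U)\le y(U)$. Such an edge is also outside $H$, so $\pi'$ is nonnegative on it. An edge from a row outside $U$ to a column in $U$ has positive slack at $(f',g')$, so $\pi'$ vanishes on it. Since at most $M$ components contain a column,
\[
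\pi'_e\le x(U)-y'(U)\le y(U)-y'(U)\le2M\delta .
\]
This contradiction proves the claim.

Add all these edges $e$ to $H$, and then add every edge that is tight throughout the resulting face of $P$. This gives a closed safe set $H'$. If a column $s$ is isolated in $H'$, then all $M$ entries of $\pi'$ in that column are at most $2M\delta$, and $\{s\}$ is a component of $H$. Hence $y_s\le y'_s+2\delta\le(2M^2+2)\delta\le4M^2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
The lower bound is Lemma \ref{lem:rigid}. For the upper bound, note that there are finitely many closed sets and that $\sum_s y_s=n$ is known exactly. By Lemma \ref{lem:forms}, there is thus a constant $K\ge1$, depending only on $u$, with the following property.
\begin{quote}
$(*)$ If the members of $\Lambda_H$ and the coordinates $y_s$ isolated in $H$ are known to within $\delta$, then all statistics of all closed $H'\supseteq H$ are known to within $K\delta$.
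\end{quote}
Put $K'=4M^2K$, $\delta_0=n$ and $H_1=\emptyset$. Phase $t\ge1$ starts with a closed safe set $H_t$ known to both parties, and with the website knowing each member of $\Lambda_{H_t}$ to within $K\delta_{t-1}$. This holds for $t=1$ because $\Lambda_\emptyset$ is empty.

Let $\mu_t$ be the largest $y_s$ over the columns isolated in $H_t$, or $0$ if there are none. Let $\delta_t$ be the largest power of two, possibly with negative exponent, such that $K'\delta_t<\max(\mu_t,1)$. The sets $H_t$ will increase, so $\mu_t$ does not, and
\[
\frac1{2K'}\le\delta_t\le\delta_{t-1},\qquad\mu_t\le2K'\delta_t .
\]
The bidders send:
\begin{enumerate}
\item the exponent of $\delta_t$ and whether $\mu_t=0$, using $O_u(\log\log n)$ bits;
\item $\lfloor y_s/\delta_t\rfloor$ for each isolated column, using $O_u(1)$ bits;
\item for each $\xi\in\Lambda_{H_t}$, the residue of $\lfloor\xi(y)/\delta_t\rfloor$ modulo $\lceil2K\delta_{t-1}/\delta_t\rceil+1$, using at most $\kappa\log(\delta_{t-1}/\delta_t)+O_u(1)$ bits in all.
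\end{enumerate}
The website already knows an interval of length $2K\delta_{t-1}$ containing $\xi(y)$, so the residue determines $\lfloor\xi(y)/\delta_t\rfloor$. By $(*)$, it now knows all statistics of all closed $H'\supseteq H_t$ to within $K\delta_t$.

If $\mu_t=0$, then $K\delta_t<1/2$. The website evaluates \eqref{eq:finite} with error less than $1/2$ and rounds to obtain the integer $F$, and the protocol ends. Otherwise it computes $H_{t+1}$ by Lemma \ref{lem:abundant} and announces it with $M^2$ bits. The conditions for the next phase then hold. Every column isolated in $H_{t+1}$ has $y_s\le K'\delta_t<\mu_t$, so the number of isolated columns has decreased.

There are therefore at most $M+1$ phases. The costs in item 3 telescope, and the total is at most $\kappa\log(2K'n)+O_u(\log\log n)$. Since $N(\kappa)\ge n^\kappa/\kappa!$, the theorem follows.
\end{proof}

\subsection{Examples}

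Adding a function of $r$ alone to $u$ shifts $F$ by an amount that the website knows, so it does not affect the complexity. In this way any utility can be made increasing and strictly concave in the slot type.

\begin{example}[Concave utilities at both extremes]
If $u(r,s)=s\,\varphi(r)$ with $\varphi$ strictly increasing, concave or not, then $w>0$ everywhere and $L=M-1$. By Corollary \ref{cor:main}, reporting the multiset of bids is exactly optimal.

In contrast, let
\[
u(r,s)=2Mr-r^2+\max(r+s-M+1,\,0).
\]
This utility is supermodular, and it is increasing and strictly concave in $r$. Here $S=\{(r,s):r+s=M\}$, so $L=1$, $Z=1+n(M-1)$ and $V\le Z$. Theorem \ref{thm:main} gives $C(\OSSI_u)=\Theta(m+\log n)$. The saving requires interaction. The values of $F(a,b)$ for constant sequences $a$ give $\sum_i\max(b_i-t,0)$ for every $t\in X$, and these sums determine $b$. So a protocol in which only the bidders speak must distinguish all $N(M-1)$ of their inputs.
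\end{example}

\begin{example}[Tropical rank does not suffice in small markets]
Let $m\ge4$ and $n\le\sqrt M$. For $u_1(r,s)=\min(r,s,n)$, the set $S$ is a chain of $n$ points. Thus $Z=\binom{2n}n$ and $V\le n^2+1$, and $C(\OSSI_{u_1})=\Theta(n)$.

Now put $t=\lfloor(M-1)/n\rfloor\ge M^{1/4}$, and let $u_2(q)$ be the number of points $p\le q$ in
\[
S=\{(jt+i,\ jt+t+1-i):0\le j<n,\ 1\le i\le t\}.
\]
This set consists of $n$ antidiagonal blocks placed along the diagonal. All its points are corners, so $Z\ge\gamma_n=t^n$, and $mn/8\le C(\OSSI_{u_2})\le mn$. Both utilities have $L=n$ and tropical rank $n+1$. For $u_2$, Lemma \ref{lem:rigid} gives only $\Theta(n)$ bits and $\log V=O(m)$. When $n\ge m$, the fooling sets of Lemma \ref{lem:chains} therefore improve on both other lower bounds by a factor of order $m$.
\end{example}

\section{Discussion}\label{sec:discussion}

We have determined the deterministic communication complexity of the optimal surplus inequality up to a universal constant factor for all supermodular utilities, and up to a lower-order term for each fixed integer-valued utility as the market grows. The binomial coefficient of \citet{Evren23} appears in both answers. It is the chain count $Z$ of the product utility, and it is the case $\kappa=2^m-1$ of Theorem \ref{thm:large}.

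Some restriction on $u$ or on $n$ is needed for results of this kind. If $n=1$ and $u$ takes values in $\{0,1\}$, then $\OSSI_u$ with threshold $1$ is an arbitrary two-party Boolean function. For such functions the fooling set bound can be exponentially weak \citep{DHS96}, and deterministic communication can be nearly quadratic in the logarithm of the rank \citep{GPW18}. So the second part of Corollary \ref{cor:main} fails without supermodularity.

Three questions remain. We have not optimized the constants in Theorem \ref{thm:main}, and we do not know the largest possible ratio between the complexity and the fooling set bound. We do not know whether the $\log\log n$ term in Theorem \ref{thm:large} can be replaced by a constant depending on $u$. Finally, fooling sets do not give comparable bounds for randomized protocols, and it would be interesting to know whether the set $S$ also governs the randomized complexity.

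\end{document}
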